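# The Algorithmic Variance of Bagged Nearest Neighbors: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for the algorithmic variance $\sigma_t^2$ of an ensemble of $t$ classifiers predicts that $\sigma_t$ decays like $t^{-1/2}$. This prediction rests on a surrogate model for the ensemble. We determine the rate for an ensemble that is actually bagged: the nearest neighbor rule, trained on random subsamples of $n$ points with a fixed sampling rate for each class. Up to factors $n^{o(1)}$, we show that $\sigma_t=n^{-1/2}t^{-\alpha/4}$ until $t$ reaches $n^{2/\alpha}$, after which the fluctuations vanish. The exponent $\alpha$ is a local dimension of a self-similar measure, and we compute it for almost every pair of rates. If the rates sum to less than one, then $\alpha=1$ unless the label noise lies below an explicit threshold. We also show that bootstrapping the classifiers recovers the correct order, on average, once $t\ge n^{2/(2+\alpha)}$. This condition is sharp for half-sampling, where the error rate also stays far more than $3\sigma_t$ from that of an infinite ensemble.

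## 1. Introduction

A randomized ensemble that is trained twice on the same data $\mathcal D$ will have two different error rates. Lopes (2019) measures this effect by the *algorithmic variance*
$$\sigma_t^2=\operatorname{var}(\mathrm{Err}_t\mid\mathcal D),$$
where $\mathrm{Err}_t$ is the error rate of a vote among $t$ classifiers. His procedure for choosing $t$ has three steps. One estimates the variance by bootstrapping the classifiers, extrapolates by the rule $\sigma_t\propto t^{-1/2}$, and uses $3\sigma_t$ as a bound on the distance to the error rate $\mathrm{err}_\infty$ of an infinite ensemble.

These steps are justified in a "first-order model", where a single uniform variable drives each classifier at every test point, and under the assumption that the limiting vote share has a smooth density. The model reproduces the law of a classifier at each individual point. However, a variance also depends on pairs of points. This raises the question of how $\sigma_t$ behaves when the classifiers really are obtained by resampling the data.

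We answer this question for the nearest neighbor rule. With a single feature, this rule coincides with a classification tree that is grown to purity with midpoint splits, so the results also describe a random forest.

### 1.1. Contributions and related work

We obtain matching upper and lower exponents for $\sigma_t$ when $t$ is a power of $n$ (Theorem 3.1). The rate is governed by a *tie exponent* $\alpha$, which measures how often the infinite ensemble is nearly tied. Theorem 3.2 evaluates $\alpha$ for almost all sampling rates. When the labels are noisy somewhere and bagging uses fewer than half of the data, the result is a fourth-root law,
$$\sigma_t= n^{-1/2+o_P(1)}\,t^{-1/4}\qquad\text{for } t=n^{b},\quad 0<b<2 .$$
The informal reason is that the feature space breaks into roughly $n$ nearly independent cells, and a fraction $t^{-1/2}$ of them remain undecided after $t$ votes. Theorems 3.3 and 3.4 then examine the bootstrap and the $3\sigma_t$ criterion.

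**The tie exponent.** The main difficulty is that the fraction $t^{-1/2}$ is not always correct. The vote share has a self-similar distribution with overlaps, and we need its behavior at the single point $1/2$. Results that hold at almost every point are therefore of no direct use. We develop a random covering argument that converts absolute continuity at one sampling rate into a lower bound at the prescribed point for almost every nearby rate.

**Related work.** Upper bounds $\sigma_t^2=O(1/t)$, under smoothness assumptions on the vote share, appear in Lopes (2020) and Cannings and Samworth (2017). The former paper shows that the first-order model attains its bound. Lopes, Wu and Lee (2020) dispense with that model for regression with squared loss. The mean error curve is studied by Probst and Boulesteix (2018) and Liu (2026). We know of no earlier work that determines the order of $\sigma_t$ for an actual bagged classifier.

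The infinite bagged nearest neighbor rule is known to be a weighted rule with essentially geometric weights (Hall and Samworth, 2005; Biau, Cérou and Guyader, 2010; Samworth, 2012). Hall and Samworth also identified one half as the critical subsampling fraction.

With equal sampling rates, our self-similar measures are biased Bernoulli convolutions. Their local dimensions are studied by Feng and Sidorov (2011) and Jordan, Shmerkin and Solomyak (2011), and Shmerkin (2019) gives upper bounds on the mass of all small intervals. Our upper bound uses the transversality method, as in Solomyak (1995). In our lower bound, the idea of trading a change of parameter for a change of point is familiar from one-dimensional dynamics (Schnellmann, 2011).

### 1.2. Background and setup

Let $\mathcal D$ consist of $n$ i.i.d. copies $(X_j,Y_j)$ of $(X,Y)\in\mathbb R^d\times\{0,1\}$. Put $\nu=\mathcal L(X)$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$.

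**The ensemble.** Fix sampling rates $q_0,q_1\in(0,1)$, and put $\lambda_l=1-q_l$. Given $\mathcal D$, let $\xi_{ij}$ be independent Bernoulli$(q_{Y_j})$ variables. The classifier $Q_i(x)$ returns the label of the point nearest to $x$ among those with $\xi_{ij}=1$. Equal distances are ordered by index, and an empty subsample returns 0.

Ordinary subsampling has $q_0=q_1$, and unequal rates correspond to sampling stratified by class. A Poisson bootstrap with mean $-\log\lambda_l$ in class $l$ produces the same classifiers.

**Error rate.** We take $t$ odd and define
$$V_t(x)=1\Big\{\sum_{i\le t}Q_i(x)>t/2\Big\},\qquad \mathrm{Err}_t=\mathbb P(Y=1)+\int(1-2\eta)\,V_t\,d\nu .$$
The *vote share* is $\vartheta(x)=\mathbb E[Q_1(x)\mid\mathcal D]$. The infinite ensemble is $V_\infty=1\{\vartheta>1/2\}$, with error rate $\mathrm{err}_\infty$.

**The bootstrap.** Let $\mathrm{Err}_t^*$ be the error rate of $t$ classifiers drawn with replacement from $Q_1,\dots,Q_t$, and let $\hat\sigma_t^2=\operatorname{var}(\mathrm{Err}_t^*\mid\mathcal D,\xi)$. As in the theory of Lopes (2019), we ignore the error from using finitely many bootstrap replicates and test points.

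**Asymptotics.** Throughout, $n\to\infty$ and $t=n^{b+o(1)}$ for a fixed $b>0$. We write $A_n\lessapprox B_n$ if $\mathbb P(A_n\le n^\delta B_n)\to1$ for every $\delta>0$. We write $A_n\doteq B_n$ if this holds in both directions.

**Outline.** Section 2 defines the tie exponent, Section 3 states the results, Section 4 discusses their practical meaning, and Section 5 concludes. The proofs are in the appendices.

## 2. The vote share

Define two contractions of $[0,1]$ by
$$S_0(v)=\lambda_0v,\qquad S_1(v)=q_1+\lambda_1v .$$
Let $Y_{(1)},\dots,Y_{(n)}$ be the labels in order of distance from $x$. Conditioning on whether the nearest point is retained, and iterating, gives
$$\vartheta(x)=S_{Y_{(1)}}\circ\cdots\circ S_{Y_{(n)}}(0).$$
For $y\in\{0,1\}^{\mathbb N}$, put
$$\Pi(y)=\lim_{k\to\infty}S_{y_1}\circ\cdots\circ S_{y_k}(0)=\sum_{j:\,y_j=1}q_1\prod_{i<j}\lambda_{y_i}.$$
Let $\mu_p$ be the law of $\Pi(y)$ when the digits are i.i.d. Bernoulli$(p)$. Writing $\mathcal X$ for the support of $\nu$, define
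$$m_p(\epsilon)=\mu_p\big[\tfrac12-\epsilon,\tfrac12+\epsilon\big],\qquad m(\epsilon)=\sup_{x\in\mathcal X}m_{\eta(x)}(\epsilon).$$
The *tie exponent* is
$$\alpha=\lim_{\epsilon\to0}\frac{\log m(\epsilon)}{\log\epsilon}$$
when the limit exists. The corresponding upper limit is denoted $\bar\alpha$.

## 3. Main results

The following condition is assumed in every result.

**Assumption 1.** The set $\mathcal X$ is a finite union of closed cubes, on which $X$ has a density bounded between positive constants. The function $\eta:\mathcal X\to(0,1)$ is continuous, and $\{\eta=1/2\}$ has empty interior.

### 3.1. Algorithmic variance

**Theorem 3.1.** Suppose the tie exponent $\alpha\in(0,\infty]$ exists.

(i) If $b<2/\alpha$, then
$$\sigma_t^2\doteq n^{-1}t^{-\alpha/2}.$$
Moreover, the conditional law of $(\mathrm{Err}_t-\mathbb E[\mathrm{Err}_t\mid\mathcal D])/\sigma_t$ given $\mathcal D$ converges weakly to $N(0,1)$, in probability.

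(ii) If $b>2/\alpha$, there is $c>0$ such that, with probability tending to one,
$$\mathbb P\big(V_t(x)=V_\infty(x)\text{ for all }x\in\mathcal X\mid\mathcal D\big)\ge1-e^{-n^c}.$$

Whether or not $\alpha$ exists, $\sigma_t^2\gtrapprox n^{-1}t^{-\bar\alpha/2}$ for $b<2/\bar\alpha$.

To evaluate the exponent, let
$$H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta),\qquad \chi(\theta)=-\theta\log\lambda_1-(1-\theta)\log\lambda_0,$$
and let $\mathrm{KL}(\theta\|p)$ be the relative entropy of two Bernoulli laws. Define
$$\Theta=\{\theta:H(\theta)\ge\chi(\theta)\},\qquad a(\theta,p)=1+\frac{\mathrm{KL}(\theta\|p)}{\chi(\theta)},\qquad \alpha_\star=\min_{x\in\mathcal X}\,\min_{\theta\in\Theta}\,a(\theta,\eta(x)),$$
where $\min\emptyset=\infty$.

**Theorem 3.2 (Typical sampling rates).**

(i) For Lebesgue almost every $(q_0,q_1)\in(0,1)^2$, we have $\alpha=\alpha_\star$.

(ii) For almost every common rate $q_0=q_1=q\in(0,1/2)$, we have $\bar\alpha\le\alpha_\star$. If in addition $q\ge1/3$, or if $q\le\eta\le1-q$ everywhere, then $\alpha=\alpha_\star$.

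The exceptional null sets do not depend on the law of $(X,Y)$.

**Remarks.** The function $H-\chi$ is strictly concave, with maximum $\log(\lambda_0+\lambda_1)$. Hence $\Theta$ is empty if $q_0+q_1>1$, and it is an interval containing $[q_0,1-q_1]$ if $q_0+q_1<1$. For almost every pair of rates there are therefore three regimes.

| Regime | Order of $\sigma_t$ | Size at which $V_t\equiv V_\infty$ |
|---|---|---|
| $q_0+q_1<1$, and $\eta$ takes a value in $\Theta$ | $n^{-1/2}t^{-1/4}$ | $n^{2+o(1)}$ |
| $q_0+q_1<1$, and $\eta$ avoids $\Theta$ | $n^{-1/2}t^{-\alpha_\star/4}$, with $\alpha_\star>1$ | $n^{2/\alpha_\star+o(1)}$ |
| $q_0+q_1>1$ | below every power of $n$ | $n^{o(1)}$ |

The first regime includes every problem in which both rates are below $1/2$ and $\eta$ takes the value $1/2$. The exponents do not depend on the dimension $d$.

The words "almost every" cannot be removed. At $q_0=q_1=(3-\sqrt5)/2$, if $\eta$ takes the value $1/2$, then $\alpha=0.960\ldots$ while $\alpha_\star=1$ (Appendix C.4).

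### 3.2. The bootstrap

**Theorem 3.3.** Suppose $\alpha\in(0,\infty)$ exists and $b<2/\alpha$. Then
$$\sigma_t^2\ \lessapprox\ \mathbb E[\hat\sigma_t^2\mid\mathcal D]\ \lessapprox\ \sigma_t^2+t^{-1-\alpha}.$$
In particular, $\mathbb E[\hat\sigma_t^2\mid\mathcal D]\doteq\sigma_t^2$ if $b\ge2/(2+\alpha)$.

**Theorem 3.4 (Half-sampling).** Let $q_0=q_1=1/2$ and $\bar p=\max_x\max\{\eta(x),1-\eta(x)\}$. Then $\alpha=\log_2(1/\bar p)\in(0,1)$. For every $b<2/\alpha$,
$$\mathbb E[\hat\sigma_t^2\mid\mathcal D]\doteq\sigma_t^2+t^{-1-\alpha}\qquad\text{and}\qquad \mathrm{err}_\infty-\mathrm{Err}_t\doteq t^{-\alpha/2}.$$
Consequently, $\mathbb P\big(|\mathrm{Err}_t-\mathrm{err}_\infty|\le3\max\{\sigma_t,\hat\sigma_t\}\big)\to0$.

**Remarks.** The term $t^{-1-\alpha}$ arises because the effective number of classifiers varies from one bootstrap sample to another. This variation acts on all test points at once, so it does not average out as $n$ grows. Note also the sign in Theorem 3.4: the finite ensemble is more accurate than the infinite one.

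## 4. Practical considerations

**Extrapolation.** For sizes $t_0<t$ in the range of Theorem 3.1(i), the correct rule is $\sigma_t\doteq(t_0/t)^{\alpha/4}\sigma_{t_0}$. When $\alpha=1$, the square-root rule understates $\sigma_t$ by a factor of order $(t/t_0)^{1/4}$, even if $\sigma_{t_0}$ is known exactly.

This does not contradict the earlier theory, which fixes $\mathcal D$ and makes different assumptions. In fact, $n^{-1}t^{-1/2}$ stays below the known bound $1/t$ until $t=n^2$, which is exactly where the fluctuations disappear.

**The initial ensemble.** When $\alpha=1$, an initial ensemble of size $n^{2/3}$ is enough for the mean of the bootstrap variance to have the right exponent. Under half-sampling, the bootstrap overstates the variance by a power of $n$ whenever $b<2/(2+\alpha)$.

**The stopping criterion.** A small variance does not by itself certify convergence. Under half-sampling, the bias dominates $\sigma_t$ throughout the range $b<2/\alpha$.

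## 5. Conclusion

For bagged nearest neighbors, the algorithmic variance is set by the local dimension of a self-similar measure at the voting threshold. The typical rate is a fourth-root law, with a transition at low noise and exceptions at special sampling rates.

The results identify exponents but not logarithmic factors, and they concern two classes and independent sampling of the training points. One case within this setting is settled only in part. For a common rate $q<1/3$, when $\eta$ leaves $[q,1-q]$, we prove the lower bound on $\sigma_t$ but not the matching upper bound.

---

# Supplementary Material

## Outline of appendices

Appendix A proves Theorem 3.1, in a form that allows weighted votes. Appendix B applies it with bootstrap weights to prove Theorems 3.3 and 3.4. Appendix C proves Theorem 3.2 and can be read independently.

**Notation.** Constants $c,C>0$ may change from line to line. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Put $\lambda_-=\min_l\lambda_l$ and $\lambda_+=\max_l\lambda_l$.

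For a binary word $u=u_1\cdots u_k$, let $S_u=S_{u_1}\circ\cdots\circ S_{u_k}$ and $I_u=S_u[0,1]$. Let $r_u$ be the length of $I_u$, and let $P_p(u)$ be the probability of $u$ under i.i.d. Bernoulli$(p)$ digits.

For $\epsilon\le1/2$, let $W_\epsilon$ be the set of words with $r_u\le\epsilon$ that have no proper prefix with this property. Every infinite sequence has exactly one prefix in $W_\epsilon$. These words have $O(\log(1/\epsilon))$ digits and satisfy $r_u>\lambda_-\epsilon$. Let $W_\epsilon^\circ$ consist of those for which $I_u$ meets $[\frac12-\epsilon,\frac12+\epsilon]$. Then
$$m_p(\epsilon)\le P_p(W_\epsilon^\circ)\le m_p(2\epsilon).\tag{1}$$
For $p,p'$ in a compact subset of $(0,1)$ and a word with $k$ digits,
$$P_p(u)\le e^{Ck|p-p'|}P_{p'}(u).\tag{2}$$

## Appendix A. Proof of Theorem 3.1

### A.1. Localization

Let $K=\lceil\log^2n\rceil$, and let $R(x)$ be the ordered list of the $K$ training points nearest to $x$. Let $\tilde Q_i(x)$ be the label of the first retained point of $R(x)$, or 0 if there is none. Its mean given $\mathcal D$ is denoted $\tilde\vartheta(x)$. For weights $M=(M_1,\dots,M_t)$, put
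$$V^M(x)=1\Big\{\sum_iM_i\tilde Q_i(x)>t/2\Big\},\qquad G(M)=\mathbb P(Y=1)+\int(1-2\eta)V^Md\nu .$$
Given $\mathcal D$, the probability that $\tilde Q_i(x)\ne Q_i(x)$ for some $i$ is at most $t\lambda_+^K$. Thus, up to negligible errors in conditional $L^2$, we may replace $\mathrm{Err}_t$ by $G(\mathbf 1)$, and $\mathrm{Err}_t^*$ by $G(M)$ with multinomial $M$.

Let $\rho=(C_0K/n)^{1/d}$, with $C_0$ large. Apply Chernoff's bound over a $\rho/2$-net of $\mathcal X$. With probability tending to one, for every $x\in\mathcal X$, the ball $B(x,\rho)$ contains more than $K$ training points and $B(x,2\rho)$ contains at most $CK$. We work on this event, which depends only on the features.

Cut $\mathcal X$ by a grid into $O(n/K)$ pieces of diameter at most $\rho$. On each piece, $R(x)$ is determined by the signs of $O(K^2)$ affine functions $|x-X_j|^2-|x-X_{j'}|^2$, so it takes $O(K^{2d})$ values. This divides $\mathcal X$ into at most $n^{1+o(1)}$ *cells* on which $R$ is constant. Each cell has measure at most $n^{-1+o(1)}$, and its list meets the lists of at most $n^{o(1)}$ other cells.

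The function $\eta$ is uniformly continuous and bounded away from 0 and 1. Hence, uniformly over $x$ and over words with $O(\log n)$ digits,
$$\mathbb P(\text{the labels of }R(x)\text{ begin with }u\mid X_1,\dots,X_n)=n^{o(1)}P_{\eta(x)}(u).\tag{A.1}$$
Together with (1), this shows that if $\log(1/\epsilon)=O(\log n)$, then
$$\mathbb E\big[\#\{\text{cells with }|\tilde\vartheta-\tfrac12|\le\epsilon\}\,\big|\, X_1,\dots,X_n\big]\le n^{1+o(1)}m(2\epsilon).\tag{A.2}$$
Call a cell *close* if $|\tilde\vartheta-\frac12|\le t^{-1/2}\log n$. For finite $\alpha$, Markov's inequality gives
$$\#\{\text{close cells}\}\lessapprox nt^{-\alpha/2},\qquad \nu(\text{union of the close cells})\lessapprox t^{-\alpha/2}.\tag{A.3}$$

The next lemma supplies a converse.

**Lemma A.1.** Let $p_n\in\eta(\mathcal X)$. Let $U_n$ be a set of words with $O(\log n)$ digits, none a prefix of another, such that $P_{p_n}(U_n)\ge n^{-\gamma-o(1)}$ for some $\gamma<1$. For every $\delta>0$ there is $c>0$ such that, with probability tending to one, there are at least $n^{1-\gamma-\delta}$ points $z_j$ with the following properties.

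(a) The lists $R(z_j)$ are disjoint, and the labels of each begin with a word of $U_n$.

(b) The list $R$ is constant on a ball $B_j\subset B(z_j,\rho)$ centered at $z_j$, with $\nu(B_j)\ge n^{-1-o(1)}$.

(c) On $B(z_j,2\rho)$ we have $|\eta-p_n|\le\delta$, and $1-2\eta$ has constant sign and modulus at least $c$.

*Proof.* Let $0<\delta'\le\delta$. By Assumption 1 and compactness, there is a finite family of closed cubes in $\mathcal X\setminus\{\eta=1/2\}$ such that, for every $p\in\eta(\mathcal X)$, we have $|\eta-p|\le\delta'$ on one of them. In the cube belonging to $p_n$, take at least $cn/K$ grid points that are $5\rho$ apart from each other and from its boundary. Their lists are disjoint, and (c) holds.

Discard a grid point $z$ if two training points in $B(z,\rho)$ have distances to $z$ that differ by at most $2\rho K^{-3}$. This has probability at most $Cn^2\rho^{2d}K^{-3}=O(1/K)$. So at least half of the grid points remain, with probability tending to one. They satisfy (b) with radius $\rho K^{-3}$.

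Given the features, the remaining lists begin with a word of $U_n$ independently. By (A.1) and (2), each does so with probability at least $n^{-\gamma-C\delta'-o(1)}$. Choose $C\delta'<\min\{\delta,1-\gamma\}$ and apply Chebyshev's inequality. ∎

### A.2. The variance of a weighted vote

Call a vector $M$ of nonnegative integers *regular* if
$$\sum_iM_i=t,\qquad\max_iM_i\le\log n,\qquad\|M\|_2^2\le3t,\qquad\#\{i:M_i=1\}\ge t/10 .$$
Subscripts $\xi$ indicate that $\mathcal D$ and the weights are held fixed. For $A\subset\{1,\dots,t\}$, let $\xi_A$ collect the variables $\xi_{ij}$ with $i\in A$.

**Proposition A.2.** Let $b<2/\alpha$. Uniformly over regular $M$ and sets $A\subset\{i:M_i=1\}$ with $|A|\ge t/10$,
$$n^{-1}t^{-\alpha/2}\ \lessapprox\ \operatorname{var}_\xi\big(\mathbb E_\xi[G(M)\mid\xi_A]\big)\ \le\ \operatorname{var}_\xi G(M)\ \lessapprox\ n^{-1}t^{-\alpha/2}.$$
If $\alpha$ does not exist, the first bound holds with $\bar\alpha$ in its place.

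*Proof.* Up to a constant, $G(M)$ is a sum over cells. Each term is bounded by $n^{-1+o(1)}$ and is independent of all but $n^{o(1)}$ others. Hence
$$\operatorname{var}_\xi G(M)\le n^{-2+o(1)}\sum_{\text{cells}}\operatorname{var}_\xi V^M .$$
On a cell that is not close, Hoeffding's inequality gives $\operatorname{var}_\xi V^M\le\exp(-\frac23\log^2n)$. The upper bound now follows from (A.3).

For the lower bound, put $\epsilon=t^{-1/2}$ and choose $p_n\in\eta(\mathcal X)$ with $m_{p_n}(\epsilon)\ge m(\epsilon)/2$. Apply Lemma A.1 with $U_n=W_\epsilon^\circ$ and $\gamma=\bar\alpha b/2$. The resulting points satisfy $|\tilde\vartheta(z_j)-\frac12|\le2t^{-1/2}$.

Let $T_j$ be $\sum_{i\in A}\tilde Q_i(z_j)$, standardized to have mean 0 and variance 1. Its correlation with $\sum_iM_i\tilde Q_i(z_j)$ is $|A|^{1/2}/\|M\|_2\ge30^{-1/2}$. The threshold $t/2$ is a bounded number of standard deviations from the mean of the latter sum. For standard normal variables with correlation $\varrho$, one has $\operatorname{cov}(1\{Z_1>v\},Z_2)=\varrho\,\varphi(v)$, where $\varphi$ is the normal density. The bivariate Lindeberg theorem and uniform integrability therefore give, uniformly for large $n$,
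$$\operatorname{cov}_\xi(V^M(z_j),T_j)\ge c .$$

Every $\tilde Q_i(x)$ is a nondecreasing function of the independent variables $(2Y_l-1)\xi_{il}$. By the inequality of Harris (1960), two such functions are nonnegatively correlated. Thus $\operatorname{cov}_\xi(V^M(x),T_j)\ge0$ for all $x$. This covariance vanishes unless $|x-z_j|\le2\rho$. Properties (b) and (c) now imply
$$|\operatorname{cov}_\xi(G(M),T_j)|\ge c\,\nu(B_j)\ge n^{-1-o(1)}.$$
By (a), the $T_j$ are orthonormal functions of $\xi_A$. Bessel's inequality gives
$$\operatorname{var}_\xi\big(\mathbb E_\xi[G(M)\mid\xi_A]\big)\ge n^{1-\gamma-\delta}\,n^{-2-o(1)},$$
and $\delta$ is arbitrary. ∎

### A.3. Concluding the proof

Taking $M=\mathbf 1$ gives the variance bounds.

For normality we use Theorem 2 of Janson (1988). It states that a sum of $N$ variables, bounded by $L$ and having a dependency graph of degree at most $\Delta$, is asymptotically normal if $(N/\Delta)^{1/k}\Delta L/\sigma\to0$ for some integer $k$. Here $\sigma$ is the standard deviation of the sum. In our case $N\le n^{1+o(1)}$, $\Delta=n^{o(1)}$ and $L/\sigma\lessapprox n^{-(1-\alpha b/2)/2}$, so any large $k$ works.

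For (ii), choose $\gamma\in(1/\alpha,b/2)$. By (A.2), with probability tending to one, no cell has $|\tilde\vartheta-\frac12|\le n^{-\gamma}$. Since $|\vartheta-\tilde\vartheta|\le\lambda_+^K$, we then have $|\vartheta-\frac12|\ge n^{-\gamma}/2$ everywhere. The full ordering of the training points by distance from $x$ takes $O(n^{2d})$ values. By Hoeffding's inequality, $V_t$ and $V_\infty$ differ somewhere with conditional probability at most $Cn^{2d}\exp(-tn^{-2\gamma}/2)$. ∎

## Appendix B. Proofs of Theorems 3.3 and 3.4

Write $h=2\tilde\vartheta-1$ and $\zeta(M)=\sqrt t/\|M\|_2$. For regular $M$ we have $\zeta\in[3^{-1/2},1]$. We need a normal approximation that is finer than the Berry–Esseen bound.

**Lemma B.1.** Uniformly over regular $M$, the difference $\mathbb E_\xi V^M(x)-\Phi(\zeta\sqrt t\,h(x))$ is $O(t^{-1}n^{o(1)})$ on close cells, and is negligible elsewhere.

*Proof.* Off the close cells, both terms differ negligibly from $1\{h>0\}$. On a close cell, $Z=\sum_iM_i(2\tilde Q_i(x)-1)$ is an odd integer, so
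$$\mathbb E_\xi\operatorname{sign}Z=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\operatorname{Im}\psi(\tau)}{\sin\tau}\,d\tau,\qquad \psi(\tau)=\prod_i(\cos M_i\tau+\mathrm ih\sin M_i\tau).$$
The factors with $M_i=1$ give $|\psi(\tau)|\le e^{-ct\tau^2}$. So the range $|\tau|>t^{-1/2}\log n$ is negligible.

On the remaining range, use
$$\log(\cos v+\mathrm ih\sin v)=\mathrm ihv-v^2/2+O(h^2v^2+|h||v|^3+v^4).$$
Since $|h|\le2t^{-1/2}\log n$, this yields
$$\psi(\tau)=\exp\big(\mathrm iht\tau-\|M\|_2^2\tau^2/2\big)+O(n^{o(1)}\tau^2).$$
Also $1/\sin\tau=1/\tau+O(|\tau|)$. Both errors contribute $O(t^{-1}n^{o(1)})$ to the integral. Up to a negligible tail, what remains is
$$\frac1\pi\int_{\mathbb R}\frac{\sin(ht\tau)}{\tau}\,e^{-\|M\|_2^2\tau^2/2}\,d\tau=2\Phi(ht/\|M\|_2)-1 .\qquad∎$$

### B.1. Proof of Theorem 3.3

Let $M,M'$ be independent multinomial weight vectors. They are regular except with negligible probability. Indeed, $\mathbb P(M_i\ge k)\le1/k!$, and the bounded differences inequality applies to $\#\{i:M_i=1\}$ and to $\sum_i\min\{M_i,\log n\}^2$. The same inequality shows that
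$$A=\{i:M_i=1,\ M'_i=0\},$$
whose mean size is $(e^{-2}+o(1))t$, has at least $t/10$ elements except with negligible probability.

Put $e(M)=\mathbb E_\xi G(M)$. Up to a negligible error,
$$\mathbb E[\hat\sigma_t^2\mid\mathcal D]=\tfrac12\mathbb E_{M,M'}\operatorname{var}_\xi\big(G(M)-G(M')\big)+\tfrac12\mathbb E_{M,M'}\big(e(M)-e(M')\big)^2.\tag{B.1}$$
The first term is $\doteq\sigma_t^2$ by Proposition A.2. For its lower bound, take the conditional expectation given $\xi_A$ and note that $G(M')$ is independent of $\xi_A$.

For the second term, define
$$\Psi(\zeta)=\mathbb P(Y=1)+\int(1-2\eta)\,\Phi(\zeta\sqrt t\,h)\,d\nu .$$
Lemma B.1 and (A.3) give
$$\sup_{M\text{ regular}}|e(M)-\Psi(\zeta(M))|\lessapprox t^{-1-\alpha/2},\qquad \sup_{3^{-1/2}\le\zeta\le1}|\Psi'(\zeta)|\lessapprox t^{-\alpha/2}.\tag{B.2}$$

The quantity $\|M\|_2^2-t$ is twice the number of coinciding pairs among the $t$ draws. These coincidences are pairwise independent, so $\operatorname{var}\|M\|_2^2=2(t-1)^2/t$. On regular vectors, $\zeta$ is a bi-Lipschitz function of $\|M\|_2^2/t$. Hence
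$$c/t\le\mathbb E\big[(\zeta(M)-\zeta(M'))^2;\ M,M'\text{ regular}\big]\le C/t .\tag{B.3}$$
By (B.2) and (B.3), the second term of (B.1) is $\lessapprox t^{-1-\alpha}$. ∎

The same two displays show that this term is $\doteq t^{-1-\alpha}$ whenever $\inf_\zeta\Psi'(\zeta)\gtrapprox t^{-\alpha/2}$.

### B.2. Proof of Theorem 3.4

Here $\Pi(y)=\sum_jy_j2^{-j}$, so
$$m_p(2^{-k-1})=p(1-p)^k+(1-p)p^k.$$
This gives the value of $\alpha$. Assumption 1 ensures that $1/2<\bar p<1$.

Let $\varsigma(x)=2Y_{(1)}(x)-1$, so that $h=\varsigma|h|$. If at least two training labels equal 1, then $V_\infty=Y_{(1)}$ everywhere. Therefore
$$\mathrm{err}_\infty-e(\mathbf 1)=\int(1-2\eta)\,\varsigma\ \mathbb P_\xi(V^{\mathbf 1}\ne Y_{(1)})\,d\nu,$$
$$\Psi'(\zeta)=\int(1-2\eta)\,\varsigma\ \sqrt t\,|h|\,\varphi(\zeta\sqrt t\,h)\,d\nu .$$
Both integrals have the form $\int(1-2\eta)\varsigma g\,d\nu$, where $0\le g\le C$ and $g$ is negligible off the close cells. Also $g\ge c$ wherever $\sqrt t|h|\in[\frac14,1]$, by Lemma B.1 in the first case. We show that such an integral is $\doteq t^{-\alpha/2}$. The upper bound follows from (A.3).

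Suppose $x$ lies in a close cell and $(1-2\eta(x))\varsigma(x)<0$. Then its nearest label is the more likely one, and the next $k'$ labels are all the less likely one, where $2^{-k'}=t^{-1/2}n^{o(1)}$. By (A.1), this has probability at most $t^{-1/2}n^{o(1)}$. By Fubini's theorem and Markov's inequality, the negative part of the integral is $\lessapprox t^{-1/2}$.

For the positive part, take $p\in\eta(\mathcal X)$ with $\max\{p,1-p\}=\bar p$, and put $k=\lceil\log_2\sqrt t\rceil$. Apply Lemma A.1 with $\delta<|p-\frac12|$ and a single word, namely $10^k1$ if $p<1/2$ and $01^k0$ if $p>1/2$. This word has probability of order $t^{-\alpha/2}$. On the resulting disjoint balls, $\sqrt t|h|\in[\frac14,1]$ and $(1-2\eta)\varsigma\ge c$. So the positive part is $\gtrapprox t^{-\alpha/2}$, and it dominates because $\alpha<1$.

The claim about $\hat\sigma_t^2$ now follows from the last sentence of Section B.1. Since $b<2/\alpha$, both $\sigma_t$ and $t^{-(1+\alpha)/2}$ are smaller than $t^{-\alpha/2}$ by a power of $n$. The inequalities of Chebyshev and Markov give the remaining claims. ∎

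## Appendix C. Proof of Theorem 3.2

We use three published results.

**Fact 1.** For each $\theta\in(0,1)$, the measure $\mu_\theta$ is absolutely continuous for almost every $(\lambda_0,\lambda_1)$ with $H(\theta)>\chi(\theta)$ (Saglietti, Shmerkin and Solomyak, 2018, Theorem 1.1). The same holds for almost every such common value $\lambda_0=\lambda_1$ (Shmerkin, 2014).

**Fact 2.** A power series with coefficients in $\{-1,0,1\}$ and nonzero constant term has no multiple zero in $(0,0.668]$ (Shmerkin and Solomyak, 2006).

**Fact 3.** For almost every common value $\lambda$, every $p$ and every $k>1$, the $L^k$ dimension of $\mu_p$ is
$$\min\Big\{1,\frac{\log(p^k+(1-p)^k)}{(k-1)\log\lambda}\Big\}.$$
If this equals 1 for all $k$, then every interval of length $\epsilon$ has mass at most $\epsilon^{1-o(1)}$ (Shmerkin, 2019, Theorem 6.2 and Lemma 1.7).

We work along one-parameter families of rates. The *first family* is $s\mapsto(q_0,s)$, where $q_0$ is fixed and no integer power of $\lambda_0$ equals $1/2$. The *second family* is $s\mapsto(s,s)$ with $s<1/2$. A superscript $s$ shows dependence on the parameter. Both $\Pi^s(y)$ and $\partial_s\Pi^s(y)$ are jointly continuous in $(s,y)$.

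Call a sequence $y$ a *tie* at $s$ if $\Pi^s(y)=1/2$, and a *simple* tie if also $\partial_s\Pi^s(y)\ne0$. Ties exist whenever $q_0+q_1<1$, because then $I_0\cup I_1=[0,1]$.

**Lemma C.1.** In the first family, all ties are simple. In the second, all ties are simple if $s\ge1/3$, and a simple tie exists for every $s$.

*Proof.* In the first family,
$$1-\Pi(y)=\sum_{j:\,y_j=0}q_0\prod_{i<j}\lambda_{y_i}.$$
This has a strictly negative derivative in $q_1$ if some 1 precedes some 0. For every other sequence, $\Pi(y)$ is zero or a power of $\lambda_0$.

In the second family, $2\Pi(y)-1=(1-\lambda)F(\lambda)$, where $F(\lambda)=\sum_{j\ge0}a_j\lambda^j$ and $a_j=2y_{j+1}-1$. Fact 2 covers $\lambda\le2/3$.

For $\lambda\ge2/3$, put $v_0=0$ and $v_{j+1}=(v_j-a_j)/\lambda$, choosing $a_j=1$ if $v_j\ge1$ and $a_j=-1$ otherwise. Since $2/\lambda\le1/(1-\lambda)$, induction gives $0\le v_j\le1/(1-\lambda)$. Hence $\lambda^kv_k=\sum_{j\ge k}a_j\lambda^j$. It follows that $F(\lambda)=0$ and $\lambda F'(\lambda)=\sum_{k\ge1}\lambda^kv_k\ge1$. ∎

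### C.1. Near ties are not too frequent

**Proposition C.2.** Suppose all ties are simple for $s$ in a compact interval $J$. Then, for almost every $s\in J$ and every $p\in(0,1)$,
$$\liminf_{\epsilon\to0}\frac{\log m_p(\epsilon)}{\log\epsilon}\ge\min_{\theta\in\Theta}a(\theta,p).$$

*Proof.* By compactness, there is $c>0$ such that $|\Pi^s(y)-\frac12|\le c$ implies $|\partial_s\Pi^s(y)|\ge c$. Split $J$ into finitely many intervals on which every function $s\mapsto\Pi^s(y)$ varies by at most $c/2$. If such a function comes within $c/2$ of $1/2$ on one of these intervals, it is monotone there, with slope at least $c$ in modulus. Thus, uniformly in $y$ and $\epsilon$,
$$\operatorname{Leb}\{s\in J:|\Pi^s(y)-\tfrac12|\le\epsilon\}\le C\epsilon .$$

Let $N_{k,l,j}(s)$ count the words with $k$ digits, $l$ of them ones, that satisfy $|S^s_u(0)-\frac12|\le2^{-j}$. Then $\int_JN_{k,l,j}\,ds\le C\binom kl2^{-j}$. Since $\sum_{k,j\ge1}\sum_{l\le k}(k+j)^{-4}<\infty$, for almost every $s$ there is $C_s<\infty$ such that
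$$N_{k,l,j}(s)\le C_s(k+j)^4\binom kl2^{-j}\qquad\text{for all }k,l,j.$$

Fix such an $s$. Divide $W_\epsilon^\circ$ into $O(\log^2(1/\epsilon))$ classes according to $(k,l)$, and put $\theta=l/k$. In a nonempty class, $k\chi(\theta)=\log(1/\epsilon)+O(1)$, and every word has $|S_u(0)-\frac12|\le2\epsilon$. The size of the class is therefore at most
$$\epsilon^{1-o(1)}e^{kH(\theta)}=\epsilon^{1-H(\theta)/\chi(\theta)-o(1)}.$$
So a nonempty class has $H(\theta)/\chi(\theta)\ge1-o(1)$. Each of its words has probability $e^{-k(H(\theta)+\mathrm{KL}(\theta\|p))}$, and hence the class has probability at most $\epsilon^{a(\theta,p)-o(1)}$. The claim follows from (1) and compactness of $[0,1]$. If $\Theta$ is empty, the argument shows that $W_\epsilon^\circ$ is empty for small $\epsilon$. ∎

### C.2. Near ties are not too rare

The next lemma builds a cover of $[0,1]$ by the intervals $I_u$. Its total length is bounded, yet it is so random that no word is used much more often than its probability warrants.

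**Lemma C.3 (Random covers).** Let $\theta,p\in(0,1)$. Suppose $\omega:=\lambda_0+\lambda_1-1>0$ and $\mu_\theta$ is absolutely continuous. Fix $\delta,\beta>0$, and put $a=a(\theta,p)$. For all small $r$, there are random sets of words $\mathcal G$ and $\mathcal B$, all satisfying $r^2\le r_u\le r$, with the following properties.

(i) The interiors, relative to $[0,1]$, of the intervals $I_u$ with $u\in\mathcal G\cup\mathcal B$ cover $[0,1]$.

(ii) We have $\sum_{u\in\mathcal G}r_u\le2$ and $\mathbb E\sum_{u\in\mathcal B}r_u\le\beta$.

(iii) For every word, $\mathbb P(u\in\mathcal G)\le r^{-a-2\delta}P_p(u)$.

*Proof.* The density $f$ of $\mu_\theta$ satisfies
$$f=\sum_{u\in W_r}P_\theta(u)\,r_u^{-1}\,f\circ S_u^{-1}.\tag{C.1}$$
Thus $f$ is positive on a fixed fraction of each $I_u$. Every point of $[0,1]$ lies in arbitrarily short intervals $I_u$, so the Lebesgue density theorem gives $f>0$ almost everywhere on $[0,1]$ (cf. Mauldin and Simon, 1998).

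Put $\beta_0=\beta\omega/12$, and choose $\tau>0$ with $\operatorname{Leb}\{v\in[0,1]:f(v)<2\tau\}\le\beta_0$. Then choose $L_0<\infty$ and $0<\kappa\le\omega/2$ such that $g=\min\{f,L_0\}1_{[\kappa,1-\kappa]}$ satisfies $\|f-g\|_1\le\beta_0\tau$. Call $S_u[\kappa,1-\kappa]$ the *core* of $u$.

Let $W_r'$ consist of the words $u\in W_r$ with
$$P_\theta(u)/r_u\le r^{-a-\delta}P_p(u).$$
By the law of large numbers, under $P_\theta$ the prefix in $W_r$ has $(1+o_P(1))\log(1/r)/\chi(\theta)$ digits, and its fraction of ones tends to $\theta$. Hence $P_\theta(W_r')\ge1-\beta_0\tau$ for small $r$. Define
$$\Lambda(v)=\sum_{u\in W_r'}\frac{P_\theta(u)}{r_u}\,1\{v\text{ is in the core of }u\}.$$
Replacing $W_r$ by $W_r'$ and $f$ by $g$ on the right of (C.1) changes it by at most $2\beta_0\tau$ in $L^1$. The result is at most $L_0\Lambda$. Consequently,
$$\operatorname{Leb}\{v\in[0,1]:\Lambda(v)<\tau/L_0\}\le3\beta_0.$$

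Select the words of $W_r'$ independently, with probabilities $\min\{1,r^{-\delta}P_\theta(u)/r_u\}$. A point $v$ lies in no selected core with probability at most $\exp(-r^{-\delta}\Lambda(v))$. So the set $U$ of such points has $\mathbb E\operatorname{Leb}(U)\le4\beta_0$ for small $r$.

Let $\mathcal G$ be a minimal subfamily of the selected words that has the same union of relative interiors. Among three intervals with a common point, one is contained in the union of the other two. So no point is covered three times, and $\sum_{\mathcal G}r_u\le2$. Property (iii) follows from the definition of $W_r'$.

It remains to fill the gaps. Divide $[0,1]$ into closed pieces of a common length $\ell\in[\kappa\lambda_-r/4,\kappa\lambda_-r/2]$. A piece that meets a selected core is already covered. At most $\operatorname{Leb}(U)/\ell$ pieces remain. For each of them, let $D$ be its $\ell$-neighborhood in $[0,1]$.

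The intervals $I_{u0}$ and $I_{u1}$ cover $I_u$ and overlap in length $\omega r_u$. So if $D\subset I_u$ and $r_u>3\ell/\omega$, one of them contains $D$. Descending from the empty word, we find $u\in W_{3\ell/\omega}$ with $D\subset I_u$, and we put this word in $\mathcal B$. For small $r$, these words satisfy $r^2\le r_u\le r$. Finally, $\mathbb E\sum_{\mathcal B}r_u\le12\beta_0/\omega=\beta$. ∎

**Proposition C.4.** Fix $\theta,p\in(0,1)$ and $\gamma>0$. Suppose that at the parameter $s_0$ the hypotheses of Lemma C.3 hold, and that some simple tie is not eventually constant. Then almost every $s$ in a neighborhood of $s_0$ satisfies
$$\limsup_{\epsilon\to0}\frac{\log m_p^s(\epsilon)}{\log\epsilon}\le a^{s_0}(\theta,p)+\gamma .$$

*Proof.* Quantities without a superscript refer to $s_0$. Take a long prefix $w$ of the given tie and a small interval $J$ around $s_0$. By continuity, $|\partial_s\Pi^s(y)|\ge c$ on $J$ for every $y$ that begins with $w$. Since the tie is not eventually constant, $1/2$ is interior to $I_w$. So we may assume that $1/2\in I_w^s$ on $J$. For every word $u$, it follows that
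$$\operatorname{Leb}\{s\in J:\tfrac12\in I^s_{wu}\}\le C\sup_{s\in J}r_u^s .\tag{C.2}$$

Fix $\delta\in(0,1/2)$ and put $\beta=16^{-1/\delta}$. A word with $r_u\ge r^2$ has at most $L=O(\log(1/r))$ digits. It also has $P_p(u)\ge r^{C_1}$, where $C_1$ depends only on $s_0$ and $p$. Choose $r$ so small that Lemma C.3 applies and $2L\le r^{-\delta}$.

There are finitely many possible covers, and the maps $S_0^s$ and $S_1^s$ always fix 0 and 1 respectively. Hence we may shrink $J$ so that every possible cover still covers $[0,1]$ at every $s\in J$. We may also arrange that $r_u^s\le2r_u$ on $J$ whenever $r_u\ge r^2$.

Take independent copies $(\mathcal G_i,\mathcal B_i)$ of the random cover. A *chain* of length $k$ is a tuple of words $(u_1,\dots,u_k)$ together with a set $A\subset\{1,\dots,k\}$, such that $u_i\in\mathcal B_i$ for $i\in A$ and $u_i\in\mathcal G_i$ otherwise. A tuple *hits* at $s$ if $1/2\in I^s_{wu_1\cdots u_k}$. By the covering property, some chain of each length hits at every $s\in J$.

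By (C.2), independence and property (ii), the expected measure of the parameters at which some chain with $|A|\ge\delta k$ hits is at most
$$C\sum_{|A|\ge\delta k}2^k\,2^{k-|A|}\beta^{|A|}\le C(8\beta^\delta)^k=C2^{-k}.$$
This is summable. By Fubini's theorem, for almost every $s\in J$, the probability that such a chain hits at $s$ tends to zero.

Fix such an $s$. For large $k$, a chain with $|A|<\delta k$ hits with probability at least $1/2$. A union bound and property (iii) give
$$\tfrac12\le2^k\,r^{-(a+2\delta+C_1\delta)k}\sum P_p(u_1\cdots u_k).$$
The sum is over all tuples with $r^2\le r_{u_i}\le r$ that hit at $s$. The factor $r^{-C_1\delta k}$ accounts for the positions in $A$.

An infinite sequence begins with $wu_1\cdots u_k$ for at most $L^k$ of these tuples. If it does so for one of them, then $|\Pi^s(y)-\frac12|\le(2r)^k$. The sum is therefore at most $L^km_p^s((2r)^k)/P_p(w)$. Using $2L\le r^{-\delta}$, we obtain
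$$m_p^s\big(r^{(1-\delta)k}\big)\ge\tfrac12P_p(w)\,r^{(a+(3+C_1)\delta)k}\qquad\text{for all large }k.$$
Since $m_p^s$ is monotone, the upper limit in question is at most $(a+(3+C_1)\delta)/(1-\delta)$. This is at most $a+\gamma$ when $\delta$ is small. ∎

### C.3. Concluding the proof

Consider the second family, or the first family with $q_0$ outside a null set. Fix rational $\theta$, $p$ and $\gamma$.

There are countably many eventually constant sequences, and each is a simple tie at only countably many parameters. By Fact 1 and Lemma C.1, Proposition C.4 therefore applies at almost every $s_0$ with $H(\theta)>\chi^{s_0}(\theta)$. Shrink each neighborhood so that $a^s(\theta,p)$ varies by at most $\gamma$ on it, and extract a countable subcover.

Now let $\theta$, $p$ and $\gamma$ range over the rationals. When $q_0+q_1<1$, the rational $\theta$ with $H(\theta)>\chi(\theta)$ are dense in $\Theta$. So for almost every such parameter and all rational $p$,
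$$\limsup_{\epsilon\to0}\frac{\log m_p(\epsilon)}{\log\epsilon}\le\min_{\theta\in\Theta}a(\theta,p).$$

Proposition C.2 gives the reverse bound for the first family, and for the second when $q\ge1/3$. It also shows that $m(\epsilon)=0$ for small $\epsilon$ at almost every parameter of the first family with $q_0+q_1>1$. In the second family, if $q\le p\le1-q$, then $p^k+(1-p)^k\le\lambda^{k-1}$. Fact 3 then gives the reverse bound, with exponent 1.

Finally, (1) and (2) imply $m_p(\epsilon)\le\epsilon^{-C|p-p'|}m_{p'}(2\epsilon)$. Hence the bounds extend to all $p$ in the stated ranges and hold uniformly on compact sets. Taking the supremum over $p\in\eta(\mathcal X)$ proves (ii). Fubini's theorem in $q_0$ then proves (i). ∎

### C.4. An exceptional rate

Let $q_0=q_1=(3-\sqrt5)/2$, so that $\lambda+\lambda^2=1$. This is the classical golden-ratio case (cf. Hu, 1997). The maps $S_{011}$ and $S_{100}$ coincide and fix $1/2$. The intervals of the other six words with three digits lie at distance more than $0.02$ from $1/2$. For $\epsilon\le0.02$, self-similarity therefore gives
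$$m_p(\epsilon)=p(1-p)\,m_p(\epsilon/\lambda^3).$$
Iterating this identity yields
$$\alpha=\frac{\log\max_x\eta(x)(1-\eta(x))}{3\log\lambda},$$
which equals $0.960\ldots$ when $\eta$ takes the value $1/2$.
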